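# Fair Classifier Elicitation with Logarithmically Many Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

*How many questions does it take to find the classifier that an expert considers best?* Fair metric elicitation first recovers the expert's metric. It assumes a parametric form and known, disjoint groups, and its query count is quadratic in the number of groups. We show that the classifier itself can be found with exponentially fewer queries and with no parametric form. For any unknown Lipschitz convex metric of the rates of $m$ groups, $O(\epsilon^{-2}\log N\log(m/\epsilon))$ pairwise comparisons find an $\epsilon$-optimal mixture of $N$ given classifiers. The metric may involve overlapping groups, groups unknown to the learner, or individual fairness. The guarantee extends to fractional metrics. When $\mathrm{poly}(\epsilon^{-1}\log N)\le m\le N$, we prove a lower bound that matches up to a constant factor and already holds for linear metrics.

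## 1 Introduction

The balance between accuracy and fairness depends on the application, and the people who understand an application can rarely express that balance as a formula. Metric elicitation [2] shows them pairs of classifiers and infers a formula from their choices. Hiranandani, Narasimhan and Koyejo [1] brought this idea to group fairness. Their metric is a linear error cost plus weighted absolute discrepancies between pairs of groups. With $m$ groups and $q$ rates per group, they recover it from $O(m^2q\log(1/\epsilon))$ comparisons. Later work treats quadratic and polynomial metrics [3].

The discussion in [1] lists settings that this approach does not reach, among them fractional metrics, overlapping groups, unknown groups and individual fairness. Most of these increase the number of parameters, and existing procedures pay for every parameter. Twenty binary attributes already define a million intersectional groups.

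The usual purpose of eliciting a metric is to choose a classifier. We therefore ask how many comparisons that choice requires. Generic comparison-based optimization does not avoid the dependence on $m$, because estimating one gradient direction takes a number of comparisons linear in the dimension [9].

Our procedure never estimates a gradient. It draws *one* group and rate, with probability proportional to its influence on the expert's metric, and learns in which direction the expert wants that rate to move. A bisection of a heavy-tailed random perturbation produces such a draw from logarithmically many comparisons. An online learner then updates the classifier.

**Contributions.**

- We find an $\epsilon$-optimal mixture of $N$ classifiers with $O(\epsilon^{-2}\log N\log(mq/\epsilon))$ comparisons between feasible classifiers (Theorem 1). The metric need not be smooth, monotone, symmetric or sparse.
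- We show that the product of these three factors is necessary (Theorem 2). The bound holds for linear metrics and for the metrics of [1]. In its range, arbitrary convex metrics cost only a constant factor more than linear ones.
- For a binary hypothesis class on a finite population and fixed accuracy, the VC dimension determines the number of comparisons up to logarithmic factors (Corollary 1).
- Comparisons can replace any questionnaire of yes/no questions with overhead $O(\epsilon^{-2}\log(mq/\epsilon))$, and this overhead is optimal (Corollary 2).

**Notations.** We write $[n]=\{1,\dots,n\}$, and $e_i$ for the $i$-th standard basis vector. Superscripts on rates indicate groups. The standard Cauchy density is $f(y)=1/(\pi(1+y^2))$, and a *Cauchy vector* has independent standard Cauchy coordinates. If $v$ is a Cauchy vector and $\|g\|_1=1$, then $\langle g,v\rangle$ is standard Cauchy. A standard Cauchy variable $Y$ satisfies $\mathbb P(|Y|>t)\le1/t$ and $\mathbb P(|Y|<t)\le t$.

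## 2 Background

We use the setting of [1], with $k$ classes, $m$ disjoint groups, and randomized classifiers that may depend on the group. The rates $x^u\in[0,1]^q$ of group $u$ are the $q=k^2-k$ off-diagonal entries of its confusion rate matrix. We identify a classifier with its rate profile $x=(x^1,\dots,x^m)\in[0,1]^d$, where $d=mq$. The feasible profiles form a convex set $\mathcal R=\mathcal R^1\times\dots\times\mathcal R^m$.

The $m$ groups only fix the resolution at which classifiers are described. They may be intersectional cells or single individuals. The groups that the expert cares about can be arbitrary unions of them.

**Assumption 1.** $\mathcal R$ contains a known cube $o+[-\rho,\rho]^d$ with $\rho>0$.

The procedure of [1] takes as input a ball of rates, centered at the uniform random classifier, that is feasible for every group. A ball of radius $\rho\sqrt q$ gives Assumption 1. Our upper bound uses only that $\mathcal R\subseteq[0,1]^d$ is convex and contains this cube.

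### 2.1 Admissible Performance Metrics

Metrics are costs, so smaller values are better.

**Definition 1 (Admissible Metric).** For $\kappa\in(0,1]$, a function $\Psi:\mathcal R\to\mathbb R$ is *$\kappa$-admissible* if, for all $x,y\in\mathcal R$ and $t\in[0,1]$,

$$|\Psi(x)-\Psi(y)|\le\|x-y\|_\infty,\tag{1}$$

$$\Psi((1-t)x+ty)\le\Psi(x)-\kappa t\,(\Psi(x)-\Psi(y))\quad\text{whenever }\Psi(y)\le\Psi(x).\tag{2}$$

Condition (1) sets the unit: moving every rate by at most one percentage point moves the metric by at most one point. Condition (2) says that mixing in a better classifier helps. Every convex function satisfies (2) with $\kappa=1$. The following metrics are admissible after rescaling.

- **The metrics of [1].** These are
$$(1-\lambda)\langle a,\bar x\rangle+\lambda\sum_{u<v}\langle b^{uv},|x^u-x^v|\rangle,\tag{3}$$
where $\bar x$ is the overall rate vector, the weights are nonnegative, $\lambda\in[0,1]$, and $\|a\|_2=\sum\|b^{uv}\|_2=1$. They are convex, with Lipschitz constant at most $2\sqrt q$ for every $m$.
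- **Overlapping or unknown groups** [5]. A rate on a union of groups is a weighted average of their rates. Any weighted average, or maximum, of absolute discrepancies between such unions is therefore convex and 2-Lipschitz.
- **Individual fairness** [6]. For acceptance probabilities $x^u$ and any unknown distance, the violation $\max_{u,v}(|x^u-x^v|-\mathrm{dist}(u,v))_+$ is convex and 2-Lipschitz.
- **Fractional metrics.** Let $\Psi=f_1/f_2$ be Lipschitz, where $f_1\ge0$ is convex and $f_2$ is concave with values in $[\kappa,1]$. The convex function $f_1-\Psi(x)f_2$ vanishes at $x$ and is at most $-\kappa(\Psi(x)-\Psi(y))$ at $y$. Evaluating it on the segment and dividing by $f_2\le1$ gives (2).

### 2.2 Fair Classifier Elicitation; Problem Statement

We keep the query and noise models of [1].

**Definition 2 (Oracle Query).** For $x,y\in\mathcal R$, the noiseless oracle returns $\Omega(x,y)=\mathbb 1[\Psi(x)>\Psi(y)]$. An oracle with noise $\epsilon_\Omega$ may answer arbitrarily, depending on the entire past, whenever $|\Psi(x)-\Psi(y)|\le\epsilon_\Omega$.

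**Definition 3 (Fair Classifier Elicitation).** Given a compact convex set $\mathcal K\subseteq\mathcal R$ of deployable classifiers, use oracle queries to find $\hat x\in\mathcal K$ with $\Psi(\hat x)\le\Psi^*+\epsilon$, where $\Psi^*=\min_{\mathcal K}\Psi$. We call such an $\hat x$ *$\epsilon$-optimal*.

The main case is $\mathcal K=\mathrm{conv}\{r_1,\dots,r_N\}$, the mixtures of a *pool* of $N$ classifiers. If $\mathcal K$ is not given by a pool, we set $N=\infty$. We fix a minimizer $x^*\in\mathcal K$.

### 2.3 Online Linear Optimization – Warmup

In round $t$, an online learner proposes $x_t\in\mathcal K$ and then receives a vector $\hat g_t\in\{\pm e_1,\dots,\pm e_d\}$. Its regret is $\max_{x\in\mathcal K}\sum_{t\le T}\langle\hat g_t,x_t-x\rangle$. We use two known bounds, each valid for every sequence of vectors.

- Exponential weights over $N$ experts, with each round's losses in an interval of length one, has regret at most $\sqrt{(T/2)\ln N}$ [7, Theorem 2.2]. We apply it to the losses $\langle\hat g_t,r_j\rangle$.
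- Diagonal AdaGrad on a compact convex set of $\ell_\infty$-diameter at most one has regret at most $\sqrt2\sum_i(\sum_t\hat g_{t,i}^2)^{1/2}$ [8, Theorem 5]. For our vectors this is at most $\sqrt{2dT}$.

Let $\mathcal A$ be the learner with the smaller bound. Then

$$\sum_{t\le T}\langle\hat g_t,x_t-x^*\rangle\le\sqrt{2T\min\{\ln N,d\}}.\tag{4}$$

## 3 Geometry of Comparisons

An admissible metric is Lipschitz, so it is differentiable almost everywhere. Comparisons cannot reveal the length of its gradient. We therefore work with the normalized gradient $g(z)=\nabla\Psi(z)/\|\nabla\Psi(z)\|_1$.

**Lemma 1.** *Let $\Psi$ be $\kappa$-admissible and differentiable at an interior point $z$ of $\mathcal R$, and suppose $G:=\Psi(z)-\Psi^*>0$. Then $g=g(z)$ is well defined, and:*

*(a) $\langle g,z-x^*\rangle\ge\kappa G$;*

*(b) $\Psi(y)\ge\Psi(z)+\kappa G\langle g,y-z\rangle$ for every $y\in\mathcal R$ with $\langle g,y-z\rangle\ge0$.*

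By (b), a step that is uphill to first order makes the classifier worse. A step that is downhill to first order can also make it worse, by crossing a kink. For (3), kinks occur where two groups have equal rates. The next lemma shows that such failures are rare from a random starting point, however many kinks there are.

**Lemma 2.** *Let $\Psi$ be $\kappa$-admissible, and let $\mathcal Z$ be an axis-parallel cube of side $\ell$ whose $\eta$-neighborhood in $\ell_\infty$ lies in $\mathcal R$. Let $\|u\|_\infty=1$, $\zeta>0$ and $\epsilon_\Omega<\kappa\eta\zeta$. Then the set*

$$\mathcal E_u=\{z\in\mathcal Z:\ \Psi(z-\eta u)\ge\Psi(z)+\zeta\ \text{ and }\ \Psi(z+\eta u)\ge\Psi(z)-\epsilon_\Omega\}$$

*occupies at most a fraction $d\eta/\ell$ of $\mathcal Z$.*

Both lemmas are proved in Appendix A. Together they allow one comparison to report the sign of $\langle g(z),u\rangle$.

## 4 Classifier Elicitation

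Fix an accuracy $\epsilon\in(0,1/2]$ and a failure probability $\alpha\in(0,1/3]$. Put $\Lambda=\min\{\ln N,d\}+\ln(1/\alpha)$, and set

$$\gamma=\frac{\kappa\epsilon}{16},\qquad\delta=\frac\gamma4,\qquad T=\Big\lceil\frac{2\Lambda}{\gamma^2}\Big\rceil,\qquad L=\frac{2d}{\delta^2},\qquad D=\lceil32\ln L\rceil+40,$$

$$\beta=2^{-D}\delta,\qquad\eta=\frac{\beta\gamma\rho}{d},\qquad\zeta=\frac{\kappa\gamma\eta\beta^2}{d}.$$

We also need the density of half the difference of two independent standard Cauchy variables, given that their average is $y$. It is

$$p_y(w)=\frac{2f(y+w)f(y-w)}{f(y)}.\tag{5}$$

> **Algorithm 1: Fair Classifier Elicitation**
>
> **For** $t=1,\dots,T$:
>
> 1. Obtain $x_t$ from $\mathcal A$. Draw $\xi$ uniformly from $[-\rho/2,\rho/2]^d$, and set $z=(1-\gamma)x_t+\gamma(o+\xi)$.
> 2. Draw a Cauchy vector $v\in\mathbb R^d$.
> 3. **Repeat** $D$ times:
>    - Draw $w_i\sim p_{v_i}$ independently for $i\in[d]$.
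>    - Query $\Omega(z+\eta w/\|w\|_\infty,\ z)$.
>    - Replace $v$ by $v+w$ if the answer is 1, and by $v-w$ otherwise.
> 4. Let $i$ maximize $|v_i|$, and give $\hat g_t=\mathrm{sign}(v_i)e_i$ to $\mathcal A$.
>
> **Output:** Scan $x_1,\dots,x_T$. Compare each with the incumbent and keep the one reported to have lower cost. Return the last incumbent.

### 4.1 Choosing the Probes: Line 1 in Algorithm 1

Since $\eta\le\gamma\rho/2$, every profile queried in line 3 has the form $(1-\gamma)x_t+\gamma y$ with $y$ in the cube of Assumption 1. It is realized by running $x_t$ with probability $1-\gamma$ and a classifier with rates $y$ otherwise. Thus every query is feasible, and its rates are within $\gamma$ of those of a deployable classifier.

### 4.2 Eliciting One Influential Rate: Lines 2–4 in Algorithm 1

Line 3 splits $v$ into $v+w$ and $v-w$, and keeps the part to which the metric reacts more strongly. The reaction $\langle g,v\rangle$ then grows geometrically. A sum of Cauchy variables is very large typically because a single term is very large. That term is coordinate $i$ with probability close to $|g_i|$, and we can identify it by inspecting $v$.

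**Proposition 1 (Cauchy Bisection).** *Let $\|g\|_1=1$, and run lines 2–4 with each answer replaced by $\mathbb 1[\langle g,w\rangle>0]$. The output is within total variation distance $3\delta$ of the law that gives probability $|g_i|$ to $\mathrm{sign}(g_i)e_i$. That law has mean $g$.*

The vector $g$ is arbitrary and may be fully dense. The number of queries is $D=O(\log(d/\delta))$.

### 4.3 Improving the Classifier

Combining Proposition 1 with Section 3 shows that a poor proposal forces the online learner to incur regret.

**Lemma 3.** *Let $\Psi$ be $\kappa$-admissible and $\epsilon_\Omega<\kappa\eta\zeta$. Conditionally on any history for which $\Psi(x_t)>\Psi^*+\epsilon/2$,*

$$\mathbb E\,\langle\hat g_t,x_t-x^*\rangle\ge3\gamma.$$

By (4), the proposals are unlikely to be poor in all $T$ rounds. Proposition 1 and Lemma 3 are proved in Appendix B.

## 5 Guarantees

**Theorem 1.** *There is an absolute constant $C$ with the following property. Suppose that Assumption 1 holds, $\Psi$ is $\kappa$-admissible, and $\epsilon_\Omega\le\rho^2(\kappa\epsilon/d)^C/\Lambda$. Then Algorithm 1 returns an $\epsilon$-optimal classifier with probability at least $1-\alpha$, using*

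$$O\!\left(\frac{\min\{\log N,\,mq\}+\log(1/\alpha)}{\kappa^2\epsilon^2}\ \log\frac{mq}{\kappa\epsilon}\right)$$

*comparisons.*

The count does not depend on $\rho$. For a pool it is logarithmic in the number of groups, and for an arbitrary convex model class it is nearly linear. The next theorem shows that the bound for pools is optimal.

**Theorem 2.** *There are absolute constants $c,C'>0$ with the following property. Let $\epsilon\le1/16$ and $\min\{m,N\}\ge\max\{C',(\epsilon^{-1}\ln N)^{50}\}$. There is a binary classification problem with $m$ groups, $\mathcal R=[0,1]^{2m}$, and a pool of $N$ classifiers for which the following holds. Any randomized procedure that is $\epsilon$-optimal with probability at least $1/2$ for every admissible linear metric needs at least*

$$c\,\epsilon^{-2}\,\log N\,\log\min\{m,N\}$$

*noiseless comparisons in the worst case. The same bound holds for the metrics (3), scaled by $1/2$, in place of linear metrics.*

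Hence, for binary classification with $m$ large and $(\epsilon^{-1}\ln N)^{50}\le m\le N$, the optimal number of comparisons at constant confidence is

$$\Theta\big(\epsilon^{-2}\log N\log m\big).$$

This is the answer for linear metrics, for the metrics of [1], and for all admissible convex metrics.

Theorem 2 does not follow by counting outputs. A linear metric is minimized by a member of the pool, whose name takes only $\lceil\log_2N\rceil$ bits. The proof shows that comparisons cannot extract those bits efficiently.

Three further features of Theorem 1 are also necessary: it outputs a mixture, it needs small noise, and it is randomized.

**Proposition 2.** *Let $m=N\ge4$ be a power of two, and let $\epsilon<1/8$. There is a pool on which the following hold, for success probability $1/2$.*

*(a) Finding a pool member within $\epsilon$ of the best pool member takes $\Omega(m)$ noiseless comparisons for admissible convex metrics.*

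*(b) With noise $\epsilon_\Omega>0$, classifier elicitation takes $\Omega(m\epsilon_\Omega^2)$ comparisons, even for linear metrics.*

*(c) Deterministic classifier elicitation takes $\Omega(m)$ noiseless comparisons, even for linear metrics.*

Accurate estimates of $\Psi$ on the pool would solve the task in (a). So on this instance, at fixed accuracy, recovering the metric costs $\Omega(m)$ comparisons, while finding a near-optimal mixture costs $O(\log^2m)$. The results of this section are proved in Appendix C.

## 6 Consequences

### 6.1 Hypothesis Classes and Unknown Groups

Consider $m$ individuals with distinct features. Describe a binary classifier by its acceptance probabilities $x\in[0,1]^m$, so that Assumption 1 holds with $\rho=1/2$. The metric may depend on labels, sensitive attributes and similarity judgments known only to the oracle.

**Corollary 1.** *Let $\mathcal H$ have VC dimension $V\ge1$ on these individuals, and let $\mathcal K$ consist of its mixtures. For 1-admissible metrics and $\epsilon<1/2$,*

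$$O\big(\epsilon^{-2}\,V\log(em/V)\log(m/\epsilon)\big)$$

*noiseless comparisons find an $\epsilon$-optimal classifier with probability at least $2/3$. For every such $\mathcal H$, at least $V-1$ comparisons are necessary.*

*Proof.* Sauer's lemma gives $N\le(em/V)^V$, so Theorem 1 gives the upper bound. For the lower bound, take a shattered set $A$ of size $V$ and the metrics $\max_{u\in A}|x^u-y^u|$ for $y\in\{0,1\}^A$. Their $\epsilon$-optimal sets are disjoint. For uniformly random $y$, a procedure with $Q$ queries therefore succeeds with probability at most $2^{Q-V}$. ∎

### 6.2 Comparisons Simulate Every Questionnaire

One might hope to save queries by asking the expert directly about weights, groups or definitions of fairness. The possible saving is limited.

**Corollary 2.** *Let $\mathcal F$ be a family of 1-admissible metrics. Suppose that a randomized protocol asks at most $B\ge1$ arbitrary yes/no questions about $\Psi\in\mathcal F$, and returns an $\epsilon$-optimal point of $\mathcal K$ with probability at least $0.9$. Then, under Assumption 1, $O(B\epsilon^{-2}\log(mq/\epsilon))$ noiseless comparisons return a $2\epsilon$-optimal point with probability at least $0.8$.*

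*Proof.* Draw the protocol's random coins, and use its at most $2^B$ possible outputs as a pool. With probability at least $0.9$, this pool contains an $\epsilon$-optimal point. Apply Theorem 1 with $\alpha=0.1$. ∎

Theorem 2, with $B=\lceil\log_2N\rceil$, shows that this overhead cannot be improved in general.

## 7 Related Work

The closest work is [1], together with the linear [2] and quadratic [3] elicitation procedures. They recover all the parameters of a metric, with logarithmic dependence on the accuracy and at least linear dependence on the number of parameters. Eliciting only enough to make a decision is an established goal in utility elicitation [21]. Hiranandani et al. [4] optimize smooth black-box metrics from numerical evaluations, with one probe per basis function and class in each iteration. Our probes have the same mixture form as theirs. Gillen et al. [22] learn under an unknown Mahalanobis fairness metric from reports of violations.

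General methods for convex optimization from comparisons [10–13] depend polynomially on the dimension. Cai et al. [14] obtain logarithmic dependence by assuming compressible gradients, smoothness and restricted strong convexity. Fair metrics such as (3) need not have any of these properties.

Several of our ingredients are borrowed. Driving an online learner with sampled coordinates goes back to [15, 16]. Cauchy projections come from $\ell_1$ sketching [17], and sampling coordinates from real-valued linear measurements is studied in [18]. For smooth metrics with numerical feedback, these tools already suggest a polylogarithmic bound. Using a random perturbation to avoid the kinks of a convex function is a known device [19]. Our lower bound exploits the short description of a query, as asymmetric communication bounds do [20]. To our knowledge, the one-bit sampler of Proposition 1 and the matching bounds of Theorems 1 and 2 are new.

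## 8 Discussion Points and Future Work

- **Precision.** The oracle must distinguish classifiers whose costs differ by an inverse polynomial in $m$. Proposition 2(b) shows that some requirement of this kind is unavoidable. Our exponent and constants are large and unoptimized, so the results concern query complexity and do not yet give a practical survey design.
- **Random errors.** Answers flipped independently with probability at most $1/3$ can be corrected by repeating each query $O(\log(TD/\alpha))$ times.
- **Group-specific probes.** The output is a mixture of the pool, so it can be group-blind. The probes depend on the group, as they do in [1].
- **Computation.** Exponential weights stores one weight per classifier. We do not know whether Corollary 1 can be achieved in polynomial time from a cost-sensitive learning oracle.
- **Other regimes.** Our bounds need not match when $m$ is superpolynomial in $N$, or when $\epsilon$ is very small relative to $m$.

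## 9 Conclusion

A near-optimal classifier for an expert's notion of fairness can be found without a parametric model of that notion and without knowing which groups it protects. In the range of Theorem 2, the number of comparisons required is $\Theta(\epsilon^{-2}\log N\log m)$, for linear and general convex metrics alike.

# Appendices

## A Proofs of Section 3

**Proof of Lemma 1.** By (1), $\|\nabla\Psi(z)\|_1\le1$. If $\Psi(y)<\Psi(z)$, then letting $t\to0$ in (2) gives

$$\langle\nabla\Psi(z),z-y\rangle\ge\kappa(\Psi(z)-\Psi(y))>0.$$

Taking $y=x^*$ shows that the gradient is nonzero and proves (a). The same inequality shows that

$$y\in\mathcal R,\ \ \langle g,y-z\rangle\ge0\quad\Longrightarrow\quad\Psi(y)\ge\Psi(z).\tag{6}$$

For (b), put $a=\langle g,y-z\rangle\ge0$ and $b=\langle g,y-x^*\rangle$. Part (a) gives $a<b$, and $b\le\|y-x^*\|_\infty\le1$. Let $t=a/b\in[a,1)$. The point $y'=(1-t)y+tx^*$ satisfies $\langle g,y'-z\rangle=0$. Applying (6) to both $y'$ and $y$, and using (2), we obtain

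$$\Psi(z)\le\Psi(y')\le\Psi(y)-\kappa t(\Psi(y)-\Psi^*)\le\Psi(y)-\kappa aG.\qquad∎$$

**Proof of Lemma 2.** Suppose that $z$ and $z'=z+tu$ both lie in $\mathcal E_u$, with $t>\eta$. Both points are in $[0,1]^d$, so $t\le1$. The point $z'-\eta u$ lies between them, so (2) gives

$$\Psi(z')+\zeta\le\Psi(z'-\eta u)\le\max\{\Psi(z),\Psi(z')\}.$$

Therefore $\Psi(z)\ge\Psi(z')+\zeta$. Applying (2) again,

$$\Psi(z+\eta u)\le\Psi(z)-\kappa(\eta/t)\zeta<\Psi(z)-\epsilon_\Omega,$$

which contradicts $z\in\mathcal E_u$.

Thus every line parallel to $u$ meets $\mathcal E_u$ in a set of length at most $\eta\|u\|_2$. The projection of $\mathcal Z$ onto $u^\perp$ has volume $\ell^{d-1}\|u\|_1/\|u\|_2$. By Fubini's theorem, $\mathrm{vol}(\mathcal E_u)\le\eta\ell^{d-1}\|u\|_1\le d\eta\ell^{d-1}$. ∎

## B Proofs of Section 4

### B.1 The Bisection Tree

We generate the randomness for all possible answers in advance. Place a Cauchy vector at the root of a binary tree of depth $D$. At an internal node with label $v$, draw $w_i\sim p_{v_i}$ independently, and label the children $v+w$ and $v-w$. Line 3 follows one path down this tree.

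By (5), splitting a Cauchy vector in this way produces two independent Cauchy vectors. By induction, the labels at each depth are independent Cauchy vectors. Every label is the average of its children's labels. At each fixed internal node, $w$ is half the difference of two independent Cauchy vectors, so it is itself a Cauchy vector.

### B.2 Proof of Proposition 1

Replace each label $v$ by its projection $\langle g,v\rangle$. The projected leaves are independent standard Cauchy variables, and they determine the other projections by averaging. The projected tree therefore has the law of the bisection tree in dimension one.

Let $Y_0,\dots,Y_D$ be the projections along the chosen path. The path always takes the child with the larger projection. Hence $Y_{j+1}=Y_j+|\Delta_j|$, where $\Delta_j$ has conditional density $p_{Y_j}$ given $Y_0,\dots,Y_j$.

*Step 1: the projection becomes large.* With $c=\sqrt{1+y^2}$, equation (5) reads

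$$p_y(w)=\frac{2c^2}{\pi\big((c^2-w^2)^2+4w^2\big)}.$$

For $|w|\le c/4$, this is at most $\frac2\pi(16/15)^2c^{-2}<c^{-2}$. So that interval has probability at most $1/(2c)\le1/2$. Call step $j$ *productive* if $|\Delta_j|\ge\frac14\max\{1,|Y_j|\}$. Each step is productive with conditional probability at least $1/2$.

Suppose that $Y_0\ge-L$ and $Y_D<L$. Since the sequence is nondecreasing, the number of productive steps is at most

- $\log_{4/3}L+1$ from the interval $[-L,-1)$;
- $8$ from the interval $[-1,1)$;
- $\log_{5/4}L+1$ from the interval $[1,L)$.

The total is at most $8\ln L+10\le D/4$. By the Azuma–Hoeffding inequality, so few productive steps occur with probability at most $e^{-D/8}\le1/L$. Also $\mathbb P(Y_0<-L)\le1/L$. Consequently

$$\mathbb P(Y_D\ge L)\ge1-2/L\ge1-\delta.\tag{7}$$

*Step 2: one coordinate accounts for it.* The chosen leaf is a function of the projected leaves alone, and the leaves are independent. Given $Y_D=y$, its label therefore has the law of a Cauchy vector $v$ conditioned on $\langle g,v\rangle=y$.

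Put $M=d/\delta$, so that $L=2M/\delta>2M$. For $i$ with $g_i\ne0$, let $F_i$ be the event that $|v_j|\le M$ for all $j\ne i$. Without conditioning, $\mathbb P(F_i)\ge1-\delta$. On $F_i$, the sum $R=\sum_{j\ne i}g_jv_j$ satisfies $|R|\le M$. The term $g_iv_i$ is independent of $F_i$ and $R$, and it is Cauchy with scale $|g_i|\le1$. Thus, for almost every $y\ge L$,

$$\begin{aligned}\mathbb P\big(F_i\mid\langle g,v\rangle=y\big)&=\frac1{f(y)}\,\mathbb E\left[\mathbb 1_{F_i}\,\frac{|g_i|}{\pi(g_i^2+(y-R)^2)}\right]\\&\ge(1-\delta)\,|g_i|\,\frac{1+y^2}{1+(y+M)^2}\ \ge\ (1-\delta)^2|g_i|.\end{aligned}$$

The last fraction is at least $y^2/(y+M)^2\ge1-2M/y\ge1-\delta$, which gives the final inequality. The exceptional values of $y$ do not matter, because $Y_D$ has a density.

On $F_i$ with $y\ge L$, we have $g_iv_i\ge y-M>M$. So $v_i$ is the unique coordinate of largest absolute value, and it has the sign of $g_i$. Together with (7), the output is $\mathrm{sign}(g_i)e_i$ with probability at least $(1-\delta)^3|g_i|\ge(1-3\delta)|g_i|$. This holds for every $i$, so the total variation distance is at most $3\delta$. ∎

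### B.3 Proof of Lemma 3

The point $z$ is uniform on a cube of side $\gamma\rho$ whose $\eta$-neighborhood lies in $\mathcal R$. Almost surely, $\Psi$ is differentiable at $z$. Since $\|z-x_t\|_\infty\le\gamma$, we have $G=\Psi(z)-\Psi^*\ge7\epsilon/16\ge\gamma$. With $g=g(z)$, Lemma 1(a) gives

$$\langle g,x_t-x^*\rangle\ge\kappa G-\gamma\ge6\gamma.\tag{8}$$

Fix an internal node of the bisection tree, with increment $w$, and put $u=w/\|w\|_\infty$. Since $w$ is a Cauchy vector independent of $z$, each of the events

$$|\langle g,w\rangle|<\beta,\qquad\|w\|_\infty>d/\beta,\qquad z\in\mathcal E_u$$

has probability at most $\beta$. The third bound is Lemma 2. If none of these events occurs, then $|\langle g,u\rangle|\ge\beta^2/d$, and there are two cases.

- If $\langle g,u\rangle>0$, then Lemma 1(b) gives $\Psi(z+\eta u)\ge\Psi(z)+\zeta$. Since $\zeta>\epsilon_\Omega$, the oracle answers 1.
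- If $\langle g,u\rangle<0$, then Lemma 1(b) gives $\Psi(z-\eta u)\ge\Psi(z)+\zeta$. Since $z\notin\mathcal E_u$, we have $\Psi(z+\eta u)<\Psi(z)-\epsilon_\Omega$, and the oracle answers 0.

The tree has fewer than $2^D$ internal nodes. So with probability at least $1-3\cdot2^D\beta=1-3\delta$, the oracle follows the ideal path of Proposition 1.

The law of $\hat g_t$ is therefore within total variation distance $6\delta$ of a law on $\{\pm e_i\}$ with mean $\mathbb E\,g(z)$. Since $|\langle\pm e_i,x_t-x^*\rangle|\le1$, inequality (8) yields

$$\mathbb E\langle\hat g_t,x_t-x^*\rangle\ge6\gamma-12\delta=3\gamma.\qquad∎$$

## C Proofs of Section 5

### C.1 Proof of Theorem 1

We have $\kappa\eta\zeta=\kappa^2\gamma^3\rho^2\beta^4/d^3$, and $1/\beta$ is bounded by a fixed power of $d/(\kappa\epsilon)\ge2$. For a large enough $C$, the noise hypothesis thus implies both $\epsilon_\Omega<\kappa\eta\zeta$ and $T\epsilon_\Omega\le\epsilon/2$.

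Put $X_t=\langle\hat g_t,x_t-x^*\rangle\in[-1,1]$. By the Azuma–Hoeffding inequality and (4), with probability at least $1-\alpha$,

$$\sum_{t\le T}\mathbb E[X_t\mid\text{earlier rounds}]\le\sqrt{2T\min\{\ln N,d\}}+\sqrt{2T\ln(1/\alpha)}\le2\sqrt{T\Lambda}\le\sqrt2\,\gamma T.$$

If every proposal had $\Psi(x_t)>\Psi^*+\epsilon/2$, then Lemma 3 would make the left side at least $3\gamma T$. So on this event, some proposal is $\epsilon/2$-optimal.

Each comparison in the final scan keeps a point within $\epsilon_\Omega$ of the better of the two. The output is therefore within $T\epsilon_\Omega\le\epsilon/2$ of the best proposal. The number of comparisons is less than $T(D+1)$, which is the stated bound. ∎

### C.2 Proof of Theorem 2

We hide a short list of groups that is slightly biased in favor of one pool member. We then choose the pool so that no short sequence of answers gives substantial evidence for more than a few members. Set

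$$\theta=16\epsilon,\qquad s=\lceil\epsilon^{-2}\ln N\rceil,\qquad n=\lfloor\min\{m,N\}^{1/20}\rfloor,\qquad Q=\Big\lfloor\frac{\ln N\log_2n}{8\theta^2}\Big\rfloor.$$

By choosing $C'$ large, we may assume that $n$ exceeds any absolute constant. The hypotheses give $\theta\le1$, $s\le n$, $2ns+1\le m$ and $Q\le n\log_2n$. We show that $Q$ comparisons do not suffice.

**1. The instance.** Let both labels occur in every group, and let the features determine the label. Then $\mathcal R=[0,1]^{2m}$. We use a reference group $0$ and groups indexed by $(a,i,\sigma)\in[s]\times[n]\times\{\pm1\}$.

Given arrays $h_1,\dots,h_N\in\{\pm1\}^{s\times n}$, let classifier $r_j$ have first rate $(1-\sigma h_j(a,i))/2$ on group $(a,i,\sigma)$. All its other rates are zero.

For $S=((i_a,\sigma_a))_{a\le s}$ in $\Sigma=([n]\times\{\pm1\})^s$, define

$$\Psi_S(x)=\frac1{2s}\sum_{a}x_1^{(a,i_a,\sigma_a)}\qquad\text{or}\qquad\Psi_S(x)=\frac1{2s}\sum_a\big|x_1^{(a,i_a,\sigma_a)}-x_1^0\big|.$$

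The first version is linear, and the second is half of a metric (3) with $\lambda=1$. Both are 1-admissible, and the proof applies to either. On mixtures of the pool they agree and are linear, with

$$\Psi_S(r_j)=\frac{1-A_j(S)}4,\qquad A_j(S)=\frac1s\sum_a\sigma_ah_j(a,i_a).$$

Let $P_0$ be the uniform law on $\Sigma$. For an array $h$ and a nonempty set $\mathcal B\subseteq\Sigma$, define a probability law and a likelihood ratio by

$$P_h(S)=P_0(S)\prod_a\big(1+\theta\sigma_ah(a,i_a)\big),\qquad W_h(\mathcal B)=\frac{P_h(\mathcal B)}{P_0(\mathcal B)}.$$

**2. Comparisons define few sets.** For any query $(x,y)$, the set of $S$ with answer 1 has the form $\{S:\sum_a\phi(a,i_a,\sigma_a)>0\}$ for some $\phi\in\mathbb R^{2ns}$. These sets are cut out by homogeneous halfspaces in dimension $2ns$ from $(2n)^s$ points. By Sauer's lemma, there are at most $((2n)^s+1)^{2ns}$ of them.

Let $\mathfrak B$ be the family of intersections of at most $Q$ such sets or their complements. This family does not depend on the pool, and

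$$\log_2|\mathfrak B|=O(Qns^2\log n)=O(n^4\log^2n),\qquad\text{so}\qquad\log_2|\mathfrak B|\le n^5\le N^{1/4}.\tag{9}$$

**3. A second moment bound.** Call $\mathcal B$ *thick* if $P_0(\mathcal B)\ge2^{-Q-2s}$. We claim that, for thick $\mathcal B$ and a uniformly random array $h$,

$$\mathbb E_h\,W_h(\mathcal B)^2\le N^{1/4}.\tag{10}$$

Draw $S,S'$ independently and uniformly from $\mathcal B$, and let $Z=\#\{a:i_a=i'_a\}$. Averaging over the entries of $h$ gives

$$\mathbb E_hW_h(\mathcal B)^2=\mathbb E\prod_a\big(1+\theta^2\sigma_a\sigma_a'\mathbb 1[i_a=i_a']\big)\le\mathbb E\,e^{\theta^2Z}.$$

If $S'$ were drawn from $P_0$, then for every $S$ the mean of $n^Z$ would be $(2-1/n)^s\le2^s$. Conditioning on $S'\in\mathcal B$ multiplies this mean by at most $1/P_0(\mathcal B)$. Hence $\mathbb E\,n^Z\le2^{Q+3s}$. Since $\theta^2/\ln n\le1$, Jensen's inequality gives

$$\mathbb E\,e^{\theta^2Z}\le\big(\mathbb E\,n^Z\big)^{\theta^2/\ln n}\le\exp\frac{\theta^2(Q+3s)}{\log_2n}.$$

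By the choice of $Q$, we have $\theta^2Q/\log_2n\le\frac18\ln N$. Since $\theta^2s\le512\ln N$ and $n$ is large, also $3\theta^2s/\log_2n\le\frac18\ln N$. This proves (10).

**4. Choosing the pool.** Say that a thick set $\mathcal B$ *exposes* $j$ if $W_{h_j}(\mathcal B)>\sqrt N$. Draw $h_1,\dots,h_N$ independently and uniformly.

By (10) and Markov's inequality, the number of indices exposed by a fixed thick set is binomial with mean at most $N^{1/4}$. By the Chernoff bound, it reaches $6N^{1/4}$ with probability at most $2^{-6N^{1/4}}$. By Hoeffding's inequality, a fixed pair $j\ne j'$ has $\langle h_j,h_{j'}\rangle>sn/8$ with probability at most $e^{-sn/128}\le N^{-2n}$.

A union bound using (9) shows that we can fix a pool with two properties:

- **(P1)** Every thick $\mathcal B\in\mathfrak B$ exposes at most $6N^{1/4}$ indices.
- **(P2)** $\langle h_j,h_{j'}\rangle\le sn/8$ for all $j\ne j'$.

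**5. A good mixture identifies the favored classifier.** Draw $J$ uniformly from $[N]$, and then draw $S$ from $P_{h_J}$. Given $J$, the variable $A_j(S)$ is an average of $s$ independent signs, and its mean is $\theta\langle h_j,h_J\rangle/(sn)$. This mean is $16\epsilon$ for $j=J$. By (P2), it is at most $2\epsilon$ otherwise.

A one-sided deviation of $2\epsilon$ has probability at most $e^{-2s\epsilon^2}\le N^{-2}$. So, except with probability $1/N$, we have $A_J\ge14\epsilon$ and $A_j\le4\epsilon$ for every $j\ne J$. In that case, a mixture with weight at most $1/2$ on $r_J$ costs at least $\frac12\cdot\frac{10\epsilon}4>\epsilon$ more than $r_J$. An $\epsilon$-optimal output then reveals $J$ as the index of largest weight in any representation of it as a mixture.

**6. The favored classifier cannot be identified.** Fix the coins of a procedure that guesses $J$ after $Q$ comparisons. It becomes a decision tree of depth $Q$. The inputs reaching a node $\nu$ form a set $\mathcal B_\nu\in\mathfrak B$, and we call $\nu$ thick if this set is thick. If $\nu$ is thick and does not expose $j$, then

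$$\mathbb P(J=j,\ \nu\text{ is reached})=\frac{P_{h_j}(\mathcal B_\nu)}N\le\frac{P_0(\mathcal B_\nu)}{\sqrt N}.\tag{11}$$

A correct guess falls into one of three cases.

- *The leaf is not thick.* There are at most $2^Q$ leaves, and $P_h\le2^sP_0$. This case has probability at most $2^{-s}$.
- *The leaf is thick and does not expose $J$.* Each leaf makes one guess. Summing (11) over the leaves bounds this case by $N^{-1/2}$.
- *The leaf is thick and exposes $J$.* All its ancestors are thick, and the root exposes nothing. So the path contains a thick node $\nu$ that does not expose $J$ but has a thick child that does. By (P1), each $\nu$ has at most $12N^{1/4}$ such indices. At each depth, the values $P_0(\mathcal B_\nu)$ sum to at most one. By (11), this case has probability at most $12QN^{-1/4}$.

These bounds hold for every choice of the coins. Averaged over $S$, the probability of an $\epsilon$-optimal output is therefore at most

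$$N^{-1}+2^{-s}+N^{-1/2}+12QN^{-1/4}.$$

Since $Q\le n^2\le N^{1/10}$ and $N$ is large, this is less than $1/2$. So the procedure fails its guarantee for some $S$. Finally, $Q\ge c\,\epsilon^{-2}\log N\log\min\{m,N\}$ for an absolute constant $c>0$. ∎

### C.3 Proof of Proposition 2

Take $\mathcal R=[0,1]^{2m}$, and let $h_1,\dots,h_m$ be the rows of a Hadamard matrix. Give $r_j$ first rate $(1-h_j(u))/2$ and second rate zero on group $u$. Define

$$c_j(x)=\frac1m\sum_uh_j(u)(1-2x_1^u).$$

By orthogonality, $c(r_j)=e_j$, $\|c(x)\|_2\le1$, and $\|c(x)-c(y)\|_2\le2\|x-y\|_\infty$. Consider a procedure with $Q$ queries. In (a) and (b), fix its coins and draw $J$ uniformly from $[m]$.

(a) Let $\Psi_J=\frac12\max\{\frac34,\max_{j\ne J}c_j\}$. It equals $3/8$ at $r_J$ and $1/2$ at the other pool members. It differs from $\Psi_0=\frac12\max\{\frac34,\max_jc_j\}$ only where $c_J>3/4$, and at each point at most one coordinate of $c$ is that large. Hence the runs under $\Psi_J$ and $\Psi_0$ coincide for all but $2Q$ values of $J$. The success probability is at most $(2Q+1)/m$.

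(b) Let $\Psi_J=-c_J/2$, and let the oracle answer 0 whenever the noise model allows it. Since $\sum_j(\Psi_j(x)-\Psi_j(y))^2\le1$, a query forces the answer 1 for at most $\epsilon_\Omega^{-2}$ values of $J$. Thus all but $Q\epsilon_\Omega^{-2}$ values of $J$ produce the all-zero transcript. The output for that transcript is $\epsilon$-optimal for at most one $J$. The success probability is at most $(Q\epsilon_\Omega^{-2}+1)/m$.

(c) Suppose $Q\le m/2-1$. Answer 0 to every query $(x_t,y_t)$, and let $\hat x$ be the output. Let $\Pi$ be the projection onto the orthogonal complement of $c(\hat x)$ and the vectors $c(x_t)-c(y_t)$. Its trace is at least $m/2$, so $\Pi_{jj}\ge1/2$ for some $j$.

The metric $\Psi(x)=-\frac12\langle\Pi e_j,c(x)\rangle$ is admissible, and it is linear up to an additive constant. It ties on every query, so it is consistent with all the answers. However, $\Psi(\hat x)=0$ and $\Psi(r_j)\le-1/4$, so $\hat x$ is not $\epsilon$-optimal. ∎
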